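# THE COST OF COMPUTING A DIRICHLET POSTERIOR FROM INTERVAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Fix a Dirichlet prior on $(0,1]$ whose parameter has a density bounded away from $0$ and $\infty$. Each of $n$ observations is known only to fall before, between or after its two inspection times. We prove three results about the posterior distribution.

1. For every $\varepsilon\in(0,1/2)$, it is NP-hard to decide whether the Bayes estimate of the distribution function at a given point is below $\varepsilon$ or above $1-\varepsilon$.
2. If the observations are i.i.d. and the inspection times are multiples of $1/n$, the Bayes estimate can be computed in polynomial time with root mean square error $O(n^{-1/4}\sqrt{\log n})$ at the inspection times. It also lies this close to the truth. For the worst inspection times, even with uniform observations, the exponent $1/4$ is optimal in the second statement, and also in the first unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
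3. For some inspection times and uniform observations, the successive substitution sampler can stay trapped for $\exp(n^c)$ steps, where $c>0$.

*Key words and phrases:* Bayesian nonparametrics, Dirichlet measures, interval censoring, computational complexity, rates of convergence.

## 1. Introduction

Sethuraman (1994, Section 5) applied his construction of Dirichlet measures to censored data. Following Doss (1994), he showed that each step of a Markov chain converging to the posterior needs only finitely many random variables. This paper asks whether that chain, or any other method, can reach the posterior in polynomial time when the censoring sets are ordinary intervals. The answer is negative, and we find how much accuracy can be had.

We first fix notation. Let $\mathcal X=(0,1]$, and let $\alpha$ be a fixed measure on $\mathcal X$ whose density lies between two positive constants. Let $P$ have the Dirichlet distribution $\mathcal D_\alpha$, and let $F$ be its distribution function. Given $P$, let $X_1,\dots,X_n$ be i.i.d. with distribution $P$.

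A *schedule* is a list of rational inspection times $0<u_i<v_i<1$, $i\le n$. It is a *grid schedule* if all these times are multiples of $1/n$. The data record which interval $A_i$ among $(0,u_i]$, $(u_i,v_i]$, $(v_i,1]$ contains $X_i$. The posterior is proportional to $\prod_iP(A_i)\,\mathcal D_\alpha(dP)$, and the Bayes estimate $\hat F(t)$ is the posterior mean of $F(t)$. Errors are measured by

$$\|G\|^2=\frac1{2n}\sum_{i\le n}\{G(u_i)^2+G(v_i)^2\}.$$

Our results are the following.

**R1** For arbitrary data, it is NP-hard to approximate $\hat F(t)$ within any constant less than $1/2$. Guessing the value $1/2$ is therefore optimal in the worst case.

**R2** For grid schedules and data sampled from a distribution function $F_0$, the worst case order of $\|\hat F-F_0\|$ has exponent $-1/4$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same holds for the least error with which $\hat F$ can be computed in polynomial time. Both lower bounds hold, along a sequence of sample sizes, with $F_0$ uniform.

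**R3** For some grid schedules and uniform observations, the chain of Doss and Sethuraman can stay trapped for $\exp(n^c)$ steps. No complexity assumption is needed here.

The schedules in the lower bounds are specially built and depend on $n$. We claim no lower bound for inspection times drawn from a fixed smooth distribution.

We now review earlier work. Susarla and Van Ryzin (1976) found $\hat F$ in closed form under right censoring. Antoniak (1974) treated the case of one inspection per subject. That case is tractable: the values of $1-F$ at successive times are partial products of independent Beta variables, and integrating these out from the right leaves a polynomial of degree at most $n+1$ in one variable at every stage. For one inspection, Ghosal and van der Vaart (2007) obtained the posterior rate $n^{-1/3}$ up to a logarithm, under regularity conditions.

With two inspections, maximum likelihood is a concave problem (Turnbull (1976)). Isotonic regression, applied separately to the $u_i$'s and the $v_i$'s, has error $O(n^{-1/3})$ for every schedule (Zhang (2002)). Thus **R2** shows that the Bayes estimate can lose a power of $n$ to an elementary estimate.

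Convergence of the chain is treated in Doss (1994) and Athreya, Doss and Sethuraman (1996). The closest published hardness result that we know is that of Sontag and Roy (2011). They proved that posterior sampling in latent Dirichlet allocation is NP-hard for very small Dirichlet parameters, with no order structure imposed on the likelihood. From them comes the idea that such a posterior minimizes the number of occupied cells.

Intervals present a new difficulty. The data identify $F$ at every inspection time, so there are no flat directions in which to place a combinatorial problem. We use a difference of scales instead. If $M$ subjects share two inspection times a small distance $\ell$ apart, they determine the increment of $F$ to within $\sqrt{\ell/M}$, but its level only to within $\sqrt{1/M}$. The two values of $F$ can slide, provided they slide together.

Section 2 uses this to turn a graph into a schedule, and Section 3 locates the resulting posterior. Sections 4, 5 and 6 prove **R1**, **R2** and **R3**.

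## 2. Construction of the Schedule

We use the following result (Håstad (2001)). There are constants $0<c_0<c_1<1$ for which it is NP-hard to distinguish two types of graphs with $m$ edges, parallel edges being allowed. In *type 0* the maximum cut has at most $c_0m$ edges, and in *type 1* it has at least $c_1m$ edges. We may assume that no vertex is isolated and, by taking disjoint copies, that $m$ is large.

Fix positive integers $K,J$ with $Kc_0+1000\le J\le Kc_1-1000$. Put $N_0=Jm$, and let $N_1$ be $K$ times the size of the maximum cut. A graph of type $i$ then satisfies

$$N_i\ge N_{1-i}+1000m. \tag{2.1}$$

The *labels* are the vertices and two extra symbols $-$ and $+$. Attach a variable $s_x$ to each label $x$, and list the following affine forms.

* *Edge forms:* $K$ copies each of $1+s_x-s_y$ and $1+s_y-s_x$, for every edge $xy$.
* *Switch forms:* $Jm$ copies of $s_+-s_-$.
* *Guard forms:* $s_x-s_-$ and $s_+-s_x$ for every vertex $x$, and two copies of $1+s_--s_+$. There are at most $5m$ guard forms.

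Order the list in one of two ways. In a *positive* ordering the first and last forms are $s_+-s_-$. In a *negative* ordering they are $1+s_--s_+$. Represent each form $e+s_x-s_y$ in turn by two consecutive nodes, labelled $y$ and then $x$. This gives nodes $0,\dots,b$ with labels $w(0),\dots,w(b)$, where

$$m\le b\le\kappa m,\qquad \kappa=2(2K+J+5).$$

The cell between nodes $j-1$ and $j$ carries the form

$$\ell_j(s)=e_j+s_{w(j)}-s_{w(j-1)}.$$

For cells lying between two listed forms we take $e_j=2$, and call these cells *fillers*.

Fix an even integer $a\ge12\kappa$ and an integer $d\ge2$, and put

$$\delta=b^{-a},\qquad M=4d\,b^{a+10},\qquad h=2b^{a/2-5}.$$

All statements about this construction are for large $b$. Unnamed constants may depend on $\alpha,a,d,K,J$.

Let $s^\circ_-=0$, $s^\circ_+=1/2$, and $s^\circ_x=1/4$ for every vertex $x$. Place the nodes at points $t_0<\dots<t_b$ so that $C_j=(t_{j-1},t_j]$ has length $\delta\ell_j(s^\circ)$. This length lies between $\delta/4$ and $3\delta$. We call $T=(t_0,t_b]$ a *tile*, and write $\sigma_T=\pm1$ for the sign of its ordering. A positive tile runs from the label $-$ to the label $+$, and a negative tile from $+$ to $-$. A *link* is an interval from a node to the next node of the same tile with the same label.

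Lay $q$ tiles end to end, the last ending at $1/d$, in one of two ways.

* The *short schedule* has $q=1$, and its tile is positive.
* The *long schedule* has $q=2b^{a-2}$. The tiles come in runs of $h$ tiles of equal sign, and successive runs have opposite signs.

There are $k=qb$ cells, of total length at most $6/b$. For each link, inspect $M$ subjects at its two endpoints. Then $qM\le n\le kM$. All nodes are multiples of $1/M$, and $M$ divides $n$, so these are grid schedules.

Write $|I|$ for the length of $I$. Let $B_T$ be the last cell of $T$ that carries a switch form. For any probability measure $P$, define

$$\zeta_T=\frac{P(B_T)}{\delta},\qquad \rho_T=\frac1\delta\sum_{\text{links }I\text{ of }T}\big|P(I)-|I|\big|.$$

Call $T$ *sound* if $\rho_T\le1/b$, and call a cell $C$ *light* if $P(C)<\delta/b$.

**Lemma 2.1.** *Every tile satisfies*

$$0\le\zeta_T\le1+4\rho_T,\qquad \left|\sigma_T\frac{P(T)-|T|}{\delta}-\left(\zeta_T-\frac12\right)\right|\le4\rho_T. \tag{2.2}$$

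*The number of light cells in a sound tile is at most*

$$5m+N_0\,1\{\zeta_T\le9/b\}+N_1\,1\{\zeta_T\ge1-9/b\}. \tag{2.3}$$

**Proof.** Put $z_j=(F(t_j)-t_j)/\delta+s^\circ_{w(j)}$. Then $P(C_j)/\delta=e_j+z_j-z_{j-1}$. For a link $I=(t_j,t_{j'}]$ we have $P(I)-|I|=\delta(z_{j'}-z_j)$. Let $s_x$ be the value of $z_j$ at the first node labelled $x$. It follows that $|z_j-s_{w(j)}|\le\rho_T$, and hence

$$|P(C_j)/\delta-\ell_j(s)|\le2\rho_T.$$

In particular $|\zeta_T-(s_+-s_-)|\le2\rho_T$, and the last guard form gives $s_+-s_-\le1+2\rho_T$. Also
$$\sigma_T(P(T)-|T|)/\delta=\sigma_T(z_b-z_0)-1/2,$$
and $\sigma_T(z_b-z_0)$ is within $2\rho_T$ of $s_+-s_-$. This proves (2.2).

In a sound tile every form is at least $-2/b$, and the form of a light cell is at most $3/b$. Translate $s$ so that $s_-=0$. Then $-2/b\le s_+\le1+2/b$, and $-2/b\le s_x\le s_++2/b$ for all vertices $x$. Thus no filler is light.

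If a switch cell is light, then $s_+\le3/b$ and $\zeta_T\le5/b$. If a cell of the edge $xy$ is light, then $|s_x-s_y|\ge1-3/b$. In that case $s_+\ge1-7/b$, so $\zeta_T\ge1-9/b$, and the edge is cut by the set $\{x:s_x>1/2\}$. At most $K$ cells of any edge are light. Adding the guard cells gives (2.3). ∎

## 3. The Posterior Distribution Finds the Type of the Graph

Each link $I$ divides $\mathcal X$ into three intervals. Let $\lambda_I$ be the vector of their lengths, $p_I$ the vector of their $P$-masses, and $f_I$ the vector of their observed frequencies among the $M$ subjects of $I$. Write $\chi^2(f,\lambda)=\sum_l(f_l-\lambda_l)^2/\lambda_l$. We call the data *typical* if

$$M\sum_I\chi^2(f_I,\lambda_I)\le k\log b. \tag{3.1}$$

For independent uniform observations, each $M\chi^2(f_I,\lambda_I)$ has mean $2$. Such data are therefore typical with probability at least $1-2/\log b$.

Let $\mathrm{KL}$ denote Kullback–Leibler divergence. The likelihood is proportional to

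$$L(P)=\exp\Big\{-M\sum_I\mathrm{KL}(f_I\|p_I)\Big\}\le1.$$

The posterior is the normalization of the measure $W(E)=\int_EL\,d\mathcal D_\alpha$. The next two lemmas bound $W$ from below and from above.

**Lemma 3.1.** *For typical data and $i=0,1$,*

$$W\{|\zeta_T-i|\le1/b\text{ for all }T\}\ge\delta^{k-qN_i}\,b^{-10k}.$$

**Proof.** For $i=0$ take $s\equiv0$. For $i=1$ take $s_-=0$ and $s_+=1$, and let $s_x$ be the indicator of one side of a maximum cut. In both cases every $\ell_j(s)$ belongs to $\{0,1,2,3\}$, and at least $N_i$ of them vanish in each tile.

Define $F_s$ on the nodes by setting $F_s(t)=t$ at the leftmost node and giving each cell the increment $\delta\ell_j(s)$. The variables cancel along a link, so the increment of $F_s$ over a link equals its length. The increment over a tile is $|T|+\sigma_T\delta(i-1/2)$. Since the signs alternate between runs, $|F_s(t)-t|\le(h/2+2)\delta$ at all nodes.

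Put $\theta=b^{-5}$. Let $G$ be the event that $|F-F_s|\le2\theta\delta$ at all nodes. On $G$ we have $|\zeta_T-i|\le4\theta$ for all $T$, so it suffices to bound $W(G)$.

On $G$, the middle coordinate of $p_I-\lambda_I$ is at most $4\theta\delta$ in absolute value, while $|I|\ge\delta/4$. The outer coordinates are at most $2h\delta$ in absolute value, while the outer lengths are at least $1/(2d)$. Thus $p_I\ge\lambda_I/2$ coordinatewise, and

$$M\chi^2(p_I,\lambda_I)=O(M\theta^2\delta+Mh^2\delta^2)=O(1).$$

Whenever $p\ge\lambda/2$, we have $\mathrm{KL}(f\|p)\le\chi^2(f,p)\le4\chi^2(f,\lambda)+4\chi^2(p,\lambda)$. Hence (3.1) gives

$$L\ge b^{-4k}e^{-O(k)}\quad\text{on }G. \tag{3.2}$$

Now let $p_1,\dots,p_k$ be the masses of all the cells, and let $p_0,p_{k+1}$ be the masses of the two intervals outside the tiles. Let $\alpha_j$ be the corresponding $\alpha$-masses. Then $\alpha_j\asymp\delta$ for $1\le j\le k$. On $G$, the Dirichlet density of $(p_0,\dots,p_k)$ is at least a constant times $\prod_{j=1}^kp_j^{\alpha_j-1}/\Gamma(\alpha_j)$.

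We integrate over the following subset of $G$, described from left to right.

* Let $p_0$ be within $\theta\delta$ of the leftmost node.
* For a cell whose form vanishes at $s$, let $0<p_j<\theta\delta/k$.
* For any other cell, restrict $p_j$ as follows. The sum of $p_0$ and the masses of the cells with nonzero form, up to and including this one, must be within $\theta\delta$ of the value of $F_s$ at its right endpoint.

A cell with vanishing form contributes $(\theta\delta/k)^{\alpha_j}/\Gamma(\alpha_j+1)\ge1/2$. For any other cell, $p_j$ ranges over an interval of length $2\theta\delta$ inside $(0,4\delta)$. It contributes at least $2\theta\delta\,\alpha_j(4\delta)^{\alpha_j-1}\ge c\theta\delta$. Therefore

$$\mathcal D_\alpha(G)\ge(c\theta)^{k+1}\delta^{k-qN_i+1}.$$

Multiplying by (3.2) proves the lemma. ∎

**Lemma 3.2.** *For typical data and $0\le U\le k$,*

$$W\{\text{at most }U\text{ cells are light}\}\le\delta^{k-U}b^k,\qquad W\Big\{\sum_T\rho_T>q/b^2\Big\}\le e^{-kb^2}.$$

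**Proof.** Write $p_j=g_j/g$, where the $g_j$ are independent Gamma variables with shapes $\alpha_j$. Their sum $g$ is independent of $(p_j)$ and has shape $\alpha(\mathcal X)$. For any set $S$ of cells,

$$\Pr(g\ge1)\Pr(p_j\ge\delta/b\text{ for all }j\in S)\le\prod_{j\in S}\Pr(g_j\ge\delta/b).$$

Each factor on the right is at most $2\alpha_j\{1+\log(b/\delta)\}=O(\delta\log b)$. Sum over the at most $2^k$ sets of size $\lceil k-U\rceil$ and use $L\le1$. This gives the first bound.

For the second, put $R=\sum_T\rho_T$ and $H=\sum_I(\sqrt{P(I)}-\sqrt{|I|})^2$. We have $\sum_I|I|\le3qb^2\delta$ and $\sum_IP(I)\le\sum_I|I|+\delta R$. By the Cauchy–Schwarz inequality,

$$(\delta R)^2\le2H\sum_I(P(I)+|I|)\le H\delta(12qb^2+2R).$$

If $R>q/b^2$, this gives $H\ge\delta q/(14b^6)$, and so $MH\ge kb^3/2$. Finally,

$$\mathrm{KL}(f\|p)\ge\sum_l(\sqrt{f_l}-\sqrt{p_l})^2\ge\frac12\sum_l(\sqrt{p_l}-\sqrt{\lambda_l})^2-\chi^2(f,\lambda).$$

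Hence $L\le\exp(-kb^3/4+k\log b)\le e^{-kb^2}$. ∎

For a graph of type $i$, call a tile *correct* if it is sound and $|\zeta_T-i|\le9/b$.

**Theorem 3.3.** *Let the graph have type $i$ and let the data be typical. With posterior probability at least $1-2b^{-k}$, we have $\sum_T\rho_T\le q/b^2$ and fewer than $q/100$ tiles are incorrect.*

**Proof.** Suppose that $\sum_T\rho_T\le q/b^2$ and that at least $q/100$ tiles are incorrect. At most $q/b$ tiles are unsound, and together they contain at most $q$ cells. By Lemma 2.1 and (2.1), a sound tile has at most $N_i+5m$ light cells, and at most $N_i+5m-1000m$ if it is incorrect. The total number of light cells is therefore at most

$$q(N_i+5m)-1000m\left(\frac q{100}-\frac qb\right)+q\le q(N_i-m).$$

By Lemmas 3.1 and 3.2, the conclusion fails with posterior probability at most

$$\delta^{qm}b^{11k}+e^{-kb^2}\delta^{-k}b^{10k}.$$

Since $aqm\ge12k$, each term is at most $b^{-k}$. ∎

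## 4. For Arbitrary Data the Guess 1/2 is Optimal

In the short schedule, the type of the graph affects only a very small mass. We now show that one more observation can make almost all the mass depend on it.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2)$. Given a schedule, the data and a rational number $t$, it is NP-hard to distinguish $\hat F(t)\le\varepsilon$ from $\hat F(t)\ge1-\varepsilon$.*

**Proof.** Choose $d$ so that $1/d<\varepsilon$ and $\alpha((1-1/d,1])<\varepsilon$. Let $\phi$ be the increasing bijection of $[0,1]$ that is linear on each side of $1/d$ and has $\phi(1/d)=1-1/d$. The measure $A\mapsto\alpha(\phi(A))$ also has a density between two positive constants. Applying $\phi$ to all times turns an instance for that measure into an instance for $\alpha$ with the same answer. We may thus assume that the interval $D=(1/d,1]$ has $\alpha(D)<\varepsilon$.

Take the short schedule, with data satisfying $f_I=\lambda_I$ for every link. This is possible because the coordinates of $M\lambda_I$ are integers. Let $\mathrm E$ denote expectation under the resulting posterior. The cell $B=B_T$ is the last cell of the tile, so it adjoins $D$. By Theorem 3.3 with $q=1$, the number $\mu=\mathrm EP(B)$ satisfies

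$$\mu\ge\delta/2\ \text{ for type 1},\qquad \mu\le10\delta/b\ \text{ for type 0}.$$

If $|P(D)-(1-1/d)|>1/b$, Pinsker's inequality for the link ending at $1/d$ gives $L\le e^{-2M/b^2}$. By Lemma 3.1, this event has posterior probability at most $b^{-b}$.

Put $t=1/d+\delta/\lceil\sqrt b\,\rceil$ and $V=P((1/d,t])/P(D)$. No inspection time lies inside $D$. Hence, under the posterior, $V$ keeps its prior Beta distribution and is independent of $(P(B),P(D))$. Writing $\pi=\mathrm EV$, we have

$$\pi\asymp\delta/\sqrt b,\qquad \mathrm E\,V(1-V)\le\alpha(D)\,\pi.$$

Add one subject, observed to fall in the interval $B\cup(1/d,t]$. The new Bayes estimate is

$$\hat F(t)=\frac{\mathrm E[F(t)\{P(B)+VP(D)\}]}{\mu+\pi\,\mathrm EP(D)},\qquad\text{where }F(t)=1-(1-V)P(D).$$

For type 1 we have $\pi=o(\mu)$. Using $F(t)\le1-P(D)+V$ on the first term in braces and $F(t)\le1$ on the second, we get

$$\hat F(t)\le\frac{(1/d+1/b)\mu+b^{-b}+2\pi}{\mu}=\frac1d+o(1).$$

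For type 0 we have $\mu=o(\pi)$. Using $1-F(t)\le1-V$, we get

$$1-\hat F(t)\le\frac{\mu+\alpha(D)\,\pi\,\mathrm EP(D)}{\pi\,\mathrm EP(D)}=\alpha(D)+o(1).$$

Both bounds are below $\varepsilon$ for large $b$. The instance is built deterministically in time polynomial in $m$. ∎

## 5. For Sampled Data the Critical Exponent is 1/4

The last observation in the proof of Theorem 4.1 is an improbable one. We now suppose that $X_1,\dots,X_n$ are in fact i.i.d. from a probability measure $P_0$ on $\mathcal X$. Its distribution function is $F_0$, and $\mathrm E_0$ denotes expectation over the data.

Put $r=\lceil\sqrt n\,\rceil$. Sort the $u_i$'s and split them into at most $r$ consecutive groups, each of size at most $r$. Estimate $F(u_i)$ by the mean of the indicators $1\{X_j\le u_j\}$ over the group of $u_i$. Treat the $v_i$'s in the same way. Finally, average all the estimates that belong to the same time. The result $\tilde F$ is computable in polynomial time.

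The next proof bounds a Kullback–Leibler divergence by a prior mass, in the manner of Barron (1998).

**Theorem 5.1.** *There is a constant $C$, depending only on $\alpha$, such that for every $n\ge2$, every grid schedule and every $P_0$,*

$$\mathrm E_0\|\tilde F-\hat F\|^2+\mathrm E_0\|\hat F-F_0\|^2\le Cn^{-1/2}\log n.$$

**Proof.** We may assume that $n$ is large. First let the data come from an arbitrary $F$. Before the final averaging, the sum of squared errors over the $u_i$'s splits into a bias part and a noise part. The bias part is at most $r$, since the oscillations of $F$ over the groups add up to at most one.

The noise part is a sum of at most $r$ independent terms $\xi$, each equal to a group size times a squared centered group mean. Hoeffding's inequality gives $\Pr(\xi>x)\le2e^{-2x}$, so $\mathrm Ee^\xi\le3$. The same holds for the $v_i$'s, and the final averaging cannot increase the error. By the Cauchy–Schwarz inequality,

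$$\mathrm E_F\exp(n\|\tilde F-F\|^2)\le(3e)^r. \tag{5.1}$$

Next put $Z=\int\prod_i\{P(A_i)/P_0(A_i)\}\,\mathcal D_\alpha(dP)$. We claim that

$$\mathrm E_0(-\log Z)=O(\sqrt n\log n). \tag{5.2}$$

Let $Q$ put mass $1/r$ at each quantile $F_0^{-1}(j/r)$, $1\le j\le r$. Then $Q(A_i)\ge P_0(A_i)-1/r$. Call $A_i$ *rare* if $P_0(A_i)<2/r$. The number $N$ of rare observations has $\mathrm E_0N\le6n/r$.

Among the grid intervals $\Delta=((j-1)/n,j/n]$, select those charged by $Q$, together with one inside each rare $A_i$. Represent the $P$-masses of the grid intervals by normalized independent Gamma variables $g_\Delta$. Consider the event that

$$Q(\Delta)+n^{-2}\le g_\Delta\le Q(\Delta)+2n^{-2}$$

for every selected $\Delta$, and that the remaining variables have sum at most $1/n$. Each selected condition has probability at least $cn^{-3}$, and the last condition has probability at least $cn^{-\alpha(\mathcal X)}$. So the event has probability at least $n^{-O(r+N)}$.

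On this event the sum of all the Gamma variables is at most $1+3/n$. Hence $(1+3/n)P(A_i)/P_0(A_i)$ is at least $n^{-2}$ when $A_i$ is rare. Otherwise it is at least

$$1-\frac1{rP_0(A_i)}\ge\exp\left(-\frac2{rP_0(A_i)}\right).$$

It follows that

$$-\log Z\le O((r+N)\log n)+\sum_i\frac2{rP_0(A_i)}.$$

Since $\mathrm E_0[1/P_0(A_i)]\le3$, this proves (5.2).

Let $\Pi$ be the joint distribution of $P$ and the data in the Bayesian model. Let $\Pi_0$ be their joint distribution when the data come from $P_0$ and $P$ is then drawn from the posterior. Then $\mathrm{KL}(\Pi_0\|\Pi)=\mathrm E_0(-\log Z)$. Apply the entropy inequality

$$\mathrm E_{\Pi_0}Y\le\mathrm{KL}(\Pi_0\|\Pi)+\log\mathrm E_\Pi e^Y$$

to $Y=n\|\tilde F-F\|^2$. By (5.1), (5.2) and Jensen's inequality, $n\,\mathrm E_0\|\tilde F-\hat F\|^2=O(\sqrt n\log n)$. By (5.1) again, $n\,\mathrm E_0\|\tilde F-F_0\|^2=O(\sqrt n)$. The triangle inequality completes the proof. ∎

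The long schedule gives the converse. Along each run, the small changes in the masses of the tiles accumulate, in a direction set by the type of the graph.

**Theorem 5.2.** *Let $F_0$ be uniform and let $\gamma>0$.*

*(a) There are grid schedules with $n\to\infty$ for which $\|\hat F-F_0\|\ge n^{-1/4-\gamma}$ with probability tending to one.*

*(b) Suppose that a randomized polynomial time algorithm, for every grid schedule with $n$ large, returns values $F^*$ at the inspection times such that $\|F^*-\hat F\|\le n^{-1/4-\gamma}$ with probability at least $3/4$. The probability is over the data and the algorithm's own randomness. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Take the long schedule with $d=2$ and $a>2/\gamma$, for a graph of type $i$. Let $\tau_0<\dots<\tau_q$ be the endpoints of the tiles, and let $\sigma_j$ be the sign of the tile $(\tau_j,\tau_{j+1}]$. Define the linear functional

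$$S(G)=\frac2q\sum_{\substack{0\le j<q\\ (j\bmod h)<h/2}}\sigma_j\{G(\tau_{j+h/2})-G(\tau_j)\}.$$

Each $\tau_j$ with $j<q$ occurs once in this sum, and it is an inspection time of at least $M$ subjects. Since $n\le qbM$,

$$|S(G)|\le2\Big(\frac1q\sum_{j<q}G(\tau_j)^2\Big)^{1/2}\le2\sqrt{2b}\,\|G\|\le b\|G\|. \tag{5.3}$$

Each of the $q/2$ differences in $S$ spans $h/2$ tiles of a single run. Therefore

$$S(F-F_0)=\frac{h\delta}2\sum_T\omega_T\,\sigma_T\frac{P(T)-|T|}\delta,$$

with weights satisfying $0\le\omega_T\le2/q$ and $\sum_T\omega_T=1$.

Suppose that the data are typical. On the event of Theorem 3.3, (2.2) shows that the last sum differs from $i-1/2$ by at most

$$\sum_T\omega_T(4\rho_T+|\zeta_T-i|)\le\frac9b+\frac2{100}+\frac{16}{b^2}\le0.03.$$

The complementary event has posterior probability $o(h\delta)$, and $|S(F-F_0)|\le2$ always. Taking posterior means gives

$$(2i-1)\,S(\hat F-F_0)\ge h\delta/5. \tag{5.4}$$

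Now $h\delta/b=2b^{-a/2-6}$ and $n\ge b^{2a+8}$. Since $a\gamma>2$, it follows that $n^{-1/4-\gamma}=o(h\delta/b)$. Part (a) follows from (5.3) and (5.4), on taking the graph to be a matching, which has type 1.

For (b), build the schedule from the given graph, simulate uniform data, and run the algorithm. The data are typical and the algorithm succeeds with probability at least $3/4-o(1)$. In that case, by (5.3) and (5.4), the sign of $S(F^*-F_0)$ reveals the type of the graph. ∎

## 6. Example: The Successive Substitution Sampler

For $n$ observations, the chain of Doss (1994) and Sethuraman (1994) moves from $P$ to $P'$ as follows. Draw the $X_i$ independently from $P$ conditioned on $A_i$. Then draw $P'$ from the Dirichlet measure whose parameter is $\alpha$ plus a unit mass at each $X_i$. The posterior is stationary for this chain.

**Theorem 6.1.** *There are $c>0$ and grid schedules with $n\to\infty$ such that, for uniform observations, the following holds with probability tending to one. There is an event $E$, determined by the mass of one interval, with posterior probability in $(0,1/2]$. The chain started from the posterior conditioned on $E$ stays in $E$ for $\exp(n^c)$ steps with probability $1-o(1)$.*

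**Proof.** Take the short schedule of a matching, with $d=2$ and typical data. Write $\zeta=\zeta_T$, and let $\nu$ be the posterior. Let $E$ be the less probable of the events $\{\zeta\le1/2\}$ and $\{\zeta>1/2\}$. Since $N_0,N_1\ge1000m$, Lemma 3.1 gives

$$\nu(E)\ge W(E)\ge\delta^{b-1000m}b^{-10b}. \tag{6.1}$$

On $E'=\{1/4\le\zeta\le3/4\}$, the tile either is unsound or has at most $5m$ light cells, by (2.3). Lemma 3.2 and (6.1) then give

$$\nu(E')/\nu(E)=W(E')/W(E)\le2b^{-b}.$$

It remains to exclude jumps across $E'$. In the stationary chain, $P$ and $P'$ are conditionally i.i.d. given $X_1,\dots,X_n$. The conditional distribution of $P(B_T)$ is Beta with parameters $x$ and $n'-x$, for some $x$, where $n'=n+\alpha(\mathcal X)\ge M$. Represent it as the ratio of a Gamma variable of shape $x$ to one of shape $n'$.

The denominator lies between $0.9n'$ and $1.1n'$ except with probability $e^{-\Omega(n')}$. If $x\le n'\delta/2$, Chernoff's bound for the numerator shows that $\zeta>3/4$ has conditional probability $e^{-\Omega(n'\delta)}$. If $x>n'\delta/2$, the same bound holds for $\zeta<1/4$. Since $n'\delta\ge b^{10}$, a stationary step jumps across $E'$ with probability $e^{-\Omega(b^{10})}$.

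A stationary step therefore leads from $E$ to its complement with probability at most

$$2\nu(E')+e^{-\Omega(b^{10})}\le5b^{-b}\nu(E),$$

where we have used (6.1). Conditioned on starting in $E$, the chain leaves $E$ within $e^b$ steps with probability at most $5e^bb^{-b}$, which tends to zero. Finally $n\le8b^{a+11}$, so $b\ge n^c$ with $c=1/(a+12)$. ∎
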